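\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cB}{\mathcal{B}_p}
\newcommand{\cC}{\mathcal{C}_p}
\newcommand{\cI}{\mathcal{B}^{\textrm{bg-iso}}_p}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the validity of generalized compound symmetry matrices:
a short proof of the block average criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real symmetric block matrix whose off-diagonal blocks are constant,
and whose diagonal blocks are positive semidefinite once their mean entry is subtracted.
Roustant and Deville showed that $A$ is positive (semi)definite exactly when
its diagonal blocks and its matrix of block averages are.
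We derive the semidefinite and the definite case from the same one-line inequality,
with no auxiliary lemma, change of basis or study of kernels.
The inequality also bounds $A$ from below by a multiple of its block diagonal part,
with the best constant when the matrix of averages is positive definite.
We then recover their two criteria for correlation matrices with compound symmetry diagonal blocks,
including the admissible interval for a common between group correlation.
\end{abstract}

\section{Introduction}

Split $n$ indices into $p$ consecutive groups of sizes $n_1,\dots,n_p\ge 1$,
and let $A$ be a real symmetric matrix of the form
\begin{equation}\label{eq:form}
A=\begin{pmatrix}A_{1,1}&\dots&A_{1,p}\\ \vdots&&\vdots\\ A_{p,1}&\dots&A_{p,p}\end{pmatrix},
\qquad A_{k,\ell}=c_{k,\ell}\,\one_{n_k}\one_{n_\ell}^\top\quad(k\ne\ell).
\end{equation}
Write $\alpha_k$ for the mean entry of $A_{k,k}$ and $J_m$ for the $m\times m$ matrix of ones.
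Three nested classes were studied by Roustant and Deville \cite{RD}.
\begin{itemize}
\item In $\cC$, each $A_{k,k}-\alpha_kJ_{n_k}$ is positive semidefinite.
These are the \emph{generalized compound symmetry} matrices of \cite{RPD}.
\item In $\cB$, each $A_{k,k}=(1-b_k)I_{n_k}+b_kJ_{n_k}$ has compound symmetry (CS).
The $b_k$ and $c_{k,\ell}$ lie in $]-1,1[$, with $b_k=0$ if $n_k=1$.
\item In the subclass $\cI$ of $\cB$, all the $c_{k,\ell}$ have one value $c$.
\end{itemize}

These classes serve as covariance models for grouped variables,
so one needs to know which of their members are positive definite.
The main theorem of \cite{RD} reduces this question, on $\cC$, to the diagonal blocks
and the $p\times p$ matrix $\phi(A)$ of block averages.
Our purpose is to simplify its proof.

For CS diagonal blocks, a reduction to size $p$ goes back to
Huang and Yang \cite{HY} and Cadima, Calheiros and Preto \cite{CCP}.
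We follow here the account of Archakov and Hansen \cite{AH},
who obtain the reduction by an orthogonal change of basis.
On the whole of $\cC$, the proof in \cite{RD} writes $A$ as a blockwise constant matrix
plus a positive semidefinite block diagonal remainder.
This settles the semidefinite case at once.
However, both summands are in general singular, and the work lies in the definite case.
There, the kernel of the remainder is identified (their Lemma~2) by a rank count and a
representation of centered covariance matrices (their Proposition~1).
The criterion reappears in \cite[Theorem~2]{RPD} as a by-product of a hierarchical Gaussian model.
The work closest to ours is the self-contained proof of Belton, Guillot, Khare and Putinar
\cite[Theorem~6.4]{BGKP}, which uses the same sum and also ends with an argument on
kernels.\footnote{We have seen that proof only in part, and have not seen the appendix of \cite{RPD}.
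The comparison with these two papers is one of method, not a count of lines.}

We borrow this decomposition, written as an identity between quadratic forms.
What we add is the observation that the block diagonal part of $A$
decomposes with the \emph{same} remainder.
So if $\phi(A)$ dominates $t$ times its diagonal, with $0\le t\le1$,
then $A$ dominates $t$ times its block diagonal.
The semidefinite case is $t=0$ and the definite case is $t>0$.
The separate argument for definiteness disappears,
and nothing has to be known about where the remainder vanishes.

Notations are in Section~\ref{sec:prelim}, and the three theorems of \cite{RD} are stated in
Section~\ref{sec:main}. Section~\ref{sec:cor} records two by-products of the proof
and Section~\ref{sec:num} an example.
All proofs are in Section~\ref{sec:proofs}; none relies on a result of the papers cited.

\section{Preliminaries}\label{sec:prelim}

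\subsection{Notations and basics}
For symmetric matrices, $S\succeq0$ means positive semidefinite, $S\succ0$ means positive definite,
and $S\succeq T$ means $S-T\succeq0$. The smallest eigenvalue of $S$ is $\lambda_{\min}(S)$.
Beyond the definitions, the proof of the main theorem uses one fact:
a positive definite matrix stays so under a small symmetric perturbation.

\subsection{The block average map}
The matrix $\phi(A)$ has entries
\[
[\phi(A)]_{k,\ell}=\frac{1}{n_kn_\ell}\,\one_{n_k}^\top A_{k,\ell}\one_{n_\ell}.
\]
For $A$ as in \eqref{eq:form}, they are $\alpha_k$ on the diagonal and $c_{k,\ell}$ elsewhere.
On $\cB$ we have $\alpha_k=b_k+(1-b_k)/n_k$.
The diagonal part of $\phi(A)$ and the block diagonal part of $A$ are denoted by
\[
D=\diag(\alpha_1,\dots,\alpha_p),\qquad \Delta=\diag(A_{1,1},\dots,A_{p,p}).
\]

\section{Main results}\label{sec:main}

The results of this section are due to \cite{RD} and keep their original numbers.

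\subsection{Positive definiteness in $\cC$ and $\cB$}

The main theorem is the following.

\begin{theorem}\label{thm:general}
For every $A\in\cC$:
\begin{enumerate}
\item $A\succeq0$ if and only if $\phi(A)\succeq0$ and $A_{k,k}\succeq0$ for all $k$;
\item $A\succ0$ if and only if $\phi(A)\succ0$ and $A_{k,k}\succ0$ for all $k$.
\end{enumerate}
\end{theorem}

The condition on the blocks in Statement~1 is redundant, as is known from \cite{RPD},
and our proof of sufficiency does not use it. On $\cB$ it can be removed from Statement~2 as well.

\begin{theorem}\label{thm:CS}
For every $A\in\cB$, one has $A\succ0$ if and only if $\phi(A)\succ0$.
\end{theorem}

\subsection{Positive definiteness in $\cI$}

Let $p\ge2$, and number the groups so that $\alpha_1\le\dots\le\alpha_p$.
For $2\le k\le p$ and $c\in\R$, put
\[
B_k(c)=\diag(\alpha_1-c,\dots,\alpha_k-c)+cJ_k,\qquad d_k(c)=\det B_k(c).
\]
If $A\in\cI$, then $\phi(A)=B_p(c)$.

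\begin{lemma}\label{lem:roots}
Suppose $0<\alpha_1\le\dots\le\alpha_p$ and $2\le k\le p$. Then
\begin{equation}\label{eq:det}
d_k(c)=\prod_{m\le k}(\alpha_m-c)+c\sum_{m\le k}\ \prod_{\ell\le k,\ \ell\ne m}(\alpha_\ell-c).
\end{equation}
This polynomial has degree $k$. Its roots, counted with multiplicity, are real and satisfy
\[
r_{k,1}<0<\alpha_1\le r_{k,2}\le\alpha_2\le\dots\le r_{k,k}\le\alpha_k .
\]
Moreover $B_k(c)\succ0$ exactly on the interval $U_k=\,]r_{k,1},r_{k,2}[$, and
\[
U_p\subseteq\dots\subseteq U_2=\,]-\sqrt{\alpha_1\alpha_2},\sqrt{\alpha_1\alpha_2}\,[.
\]
\end{lemma}

\begin{theorem}\label{thm:iso}
Let $p\ge2$ and $A\in\cI$. Then $A\succ0$ if and only if all the $\alpha_k$ are positive
and $r_{p,1}<c<r_{p,2}$.
For positive $\alpha_k$'s, this interval grows strictly when one of them increases.
\end{theorem}

The statement in \cite{RD} also lists the condition $\alpha_k<1$.
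It holds automatically if $n_k\ge2$, and must be omitted if $n_k=1$, since then $\alpha_k=1$.

\section{Corollaries}\label{sec:cor}

The inequality behind Theorem~\ref{thm:general} loses nothing, in the following sense.

\begin{corollary}[Best constant]\label{cor:sharp}
Let $A\in\cC$ and $t\in[0,1]$. Then
\[
A\succeq t\Delta\iff\phi(A)\succeq tD .
\]
If $\phi(A)\succ0$, the largest such $t$ is
$\tau=\lambda_{\min}\big(D^{-1/2}\phi(A)D^{-1/2}\big)$, and
$\lambda_{\min}(A)\ge\tau\min_k\lambda_{\min}(A_{k,k})$.
\end{corollary}

Thus $\tau$ is the smallest eigenvalue of the correlation matrix of the group means.
The same proof applies outside $\cC$ once the diagonal of $\phi(A)$ is modified.
We include this to show the reach of the argument, and claim no priority for the statement.

\begin{corollary}[Arbitrary positive definite diagonal blocks]\label{cor:any}
Let $A$ be symmetric of the form \eqref{eq:form}, with all $A_{k,k}\succ0$.
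Let $N$ be $\phi(A)$ with each diagonal entry $\alpha_k$ replaced by
$\mu_k=1/(\one_{n_k}^\top A_{k,k}^{-1}\one_{n_k})$.
Then $A\succeq0\iff N\succeq0$, and $A\succ0\iff N\succ0$.
\end{corollary}

\section{A numerical application}\label{sec:num}

The example of \cite{RD} has groups of sizes $2,4,3,6$, within group correlations
$-0.1$, $0.4$, $0.7$, $0.8$, and a common between group correlation $c$.
Its diagonal averages are $0.45$, $0.55$, $0.8$, $5/6$.
The function $f_4(c)=d_4(c)/\prod_m(\alpha_m-c)$ takes the rounded values
\[
\begin{array}{c|cccc}
c&-0.21&-0.20&0.49&0.50\\ \hline
f_4(c)&-0.004&0.03&-0.08&4.17
\end{array}
\]
so that $-0.21<r_{4,1}<-0.20$ and $0.49<r_{4,2}<0.50$, in agreement with \cite{RD}.

Corollary~\ref{cor:sharp} adds a margin of validity.
Since $\phi(A)-\frac12D=\frac12B_4(2c)$, we have $A\succeq\frac12\Delta$ for $-0.1\le c\le0.245$.
In that range, every linear combination of the $15$ variables keeps at least half of the variance
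that it would have with uncorrelated groups.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:general} and~\ref{thm:CS}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Cut $x\in\R^n$ into blocks $x_k$, let $s_k$ be the sum of the entries of $x_k$, and put
\[
Q=\sum_k x_k^\top A_{k,k}x_k,\qquad q=\sum_k\alpha_ks_k^2 .
\]
By the definition of $\cC$, we have $Q\ge q$.
The off-diagonal blocks contribute $\sum_{k\ne\ell}c_{k,\ell}s_ks_\ell=s^\top\phi(A)s-q$
to $x^\top Ax$.

\emph{Sufficiency.} Choose $t\in[0,1]$ with $\phi(A)\succeq tD$,
namely $t=0$ for Statement~1 and a small $t>0$ for Statement~2. Then
\begin{equation}\label{eq:key}
\boxed{\;x^\top Ax\;=\;s^\top\phi(A)s+(Q-q)\;\ge\;tq+t(Q-q)\;=\;tQ.\;}
\end{equation}
In Statement~1 the right side is $0$. In Statement~2 it is positive for $x\ne0$,
because all $A_{k,k}\succ0$.

\emph{Necessity.} The $A_{k,k}$ are principal submatrices of $A$.
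Also, any $s\ne0$ satisfies $s^\top\phi(A)s=x^\top Ax$ for the nonzero vector with blocks
$x_k=(s_k/n_k)\one_{n_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CS}]
For a CS block,
\[
x_k^\top A_{k,k}x_k=(1-b_k)\|x_k\|^2+b_ks_k^2
=\alpha_ks_k^2+(1-b_k)\Big\|x_k-\frac{s_k}{n_k}\one_{n_k}\Big\|^2 .
\]
As $b_k<1$, this shows that $A\in\cC$, and that $A_{k,k}\succ0$ whenever $\alpha_k>0$.
The $\alpha_k$ are positive if $\phi(A)\succ0$, so Theorem~\ref{thm:general} gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iso}}

Two classical ideas are used here. One is the secular function of a rank-one modification of a
diagonal matrix (see Golub \cite{Golub}). The other is the convexity argument for matrix pencils
(see Caron and Gould \cite{CG}), which \cite{RD} also uses.
Together they make the determinant recurrence of \cite{RD} unnecessary,
and they cover equal $\alpha_k$'s directly.

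\begin{proof}[Proof of Lemma~\ref{lem:roots}]
Column $m$ of $B_k(c)$ is $(\alpha_m-c)e_m+c\one_k$, where $e_m$ is the $m$-th coordinate vector.
Expand the determinant by multilinearity. The terms using $c\one_k$ more than once vanish,
which leaves \eqref{eq:det}. The coefficient of $c^k$ is $(-1)^{k-1}(k-1)\ne0$.
Away from the $\alpha_m$'s,
\[
d_k(c)=f_k(c)\prod_{m\le k}(\alpha_m-c),\qquad f_k(c)=1+\sum_{m\le k}\frac{c}{\alpha_m-c}.
\]
We find roots in three ways.
\begin{itemize}
\item On $]-\infty,0]$, $f_k$ goes from $1-k<0$ to $1$, so there is a negative root.
\item If $\alpha_{j-1}<\alpha_j$, then $f_k$ goes from $-\infty$ to $+\infty$ on
$]\alpha_{j-1},\alpha_j[$, so there is a root in this interval.
\item If a value $a$ occurs $h$ times among $\alpha_1,\dots,\alpha_k$, then $(a-c)^{h-1}$
divides every term of \eqref{eq:det}. This gives one root, counted with multiplicity,
for each $j$ such that $\alpha_{j-1}=\alpha_j=a$.
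\end{itemize}
We have one negative root, and one root in $[\alpha_{j-1},\alpha_j]$ for each $j=2,\dots,k$.
These are all $k$ roots.

The set $\{c:B_k(c)\succ0\}$ is open and convex, contains $0$ and contains no root.
It is therefore a subinterval of $U_k$.
At its endpoints $B_k$ is semidefinite but not definite, hence singular.
As $U_k$ contains no root, the set equals $U_k$.
Finally, $U_k\subseteq U_{k-1}$ for $k\ge3$ because $B_{k-1}(c)$ is a principal submatrix of $B_k(c)$,
and $d_2(c)=\alpha_1\alpha_2-c^2$ gives $U_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
By Theorem~\ref{thm:CS}, $A\succ0$ is equivalent to $B_p(c)\succ0$.
This requires positive diagonal entries $\alpha_k$, and is then equivalent to $c\in U_p$
by Lemma~\ref{lem:roots}.
Raising one $\alpha_k$ adds a positive semidefinite matrix to $B_p(c)$,
so the new interval contains the old one.
It also changes the value of $f_p$ at the old endpoint $r_{p,1}<0$, which ceases to be a root.
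Hence the inclusion is strict.
\end{proof}

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Note that $Q=x^\top\Delta x$ and $q=s^\top Ds$.
If $\phi(A)\succeq tD$, then \eqref{eq:key} reads $A\succeq t\Delta$.
For the converse, take $x_k=(s_k/n_k)\one_{n_k}$, for which $Q=q$ and $x^\top Ax=s^\top\phi(A)s$.
If $\phi(A)\succ0$, the condition $\phi(A)\succeq tD$ means $t\le\tau$.
Here $0<\tau\le1$, since $D^{-1/2}\phi(A)D^{-1/2}$ is positive definite with unit diagonal.
The eigenvalue bound follows from $A\succeq\tau\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
The Cauchy--Schwarz inequality, applied to $A_{k,k}^{1/2}x_k$ and $A_{k,k}^{-1/2}\one_{n_k}$,
gives $x_k^\top A_{k,k}x_k\ge\mu_ks_k^2$.
So the argument leading to \eqref{eq:key} holds with $N$ and $\mu_k$ in place of $\phi(A)$ and
$\alpha_k$, which proves sufficiency.
For necessity, given $s\ne0$, take $x_k=s_k\mu_kA_{k,k}^{-1}\one_{n_k}$.
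Its entries sum to $s_k$ and $x_k^\top A_{k,k}x_k=\mu_ks_k^2$,
so $x\ne0$ and $x^\top Ax=s^\top Ns$.
\end{proof}

\end{document}
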